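# The Laws of Path Abstraction: Exact Absorption and a Zero-One Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction replaces the paths through a set of states of a Markov model by single transitions. Its correctness rests on *monotonic absorption*: abstracting over $A$ and then over $B\supseteq A$ equals abstracting over $B$. This identity is known for finite Markov chains and for expected rewards on finite Markov reward models. We characterise *all* identities between abstraction sequences that hold under Boolean hypotheses on the sets, comparing models on their reachable parts. Such a law holds for all finite reward models if and only if it holds for deterministic acyclic chains. It then also holds for countable Markov decision processes, with full reward distributions retained. Validity of laws is PSPACE-complete, and in the worst case the smallest counter-model to a law with at most $m$ steps has $2^{\Theta(m)}$ states. For an individual model, we replace inclusion by a graph condition under which a sequence of abstractions equals a single one. The condition is always sufficient. It is also necessary for finite reward models whose rewards are positive or whose states are all transient or absorbing.

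## 1 Introduction

Discrete-time Markov chains (DTMCs) describe systems that evolve at random. Markov reward models (MRMs) add costs, and Markov decision processes (MDPs) add choices. Probabilistic model checking (PMC) computes how likely such a model is to reach a goal, and at what cost.

*Path abstraction* performs this computation piece by piece. One step selects a set $A$ of states and summarises every passage through $A$ by one transition. Along a sequence of sets, single paths come to represent ever larger sets of original paths, which makes them useful as counterexamples. Since the sets may be chosen freely, one needs to know when two sequences produce the same model.

*State of the art.* Ábrahám et al. [1] introduced path abstraction for strongly connected components of DTMCs. Hartmanns and Modderman [4] allowed arbitrary sets and proved monotonic absorption,
$$A\subseteq B\quad\Longrightarrow\quad \mathrm{abstr}(B,\mathrm{abstr}(A,M))=\mathrm{abstr}(B,M).\tag{1}$$
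They extended (1) to expected rewards on finite MRMs [5, Thm. 4] and mechanised it in Isabelle/HOL [6]. To our knowledge, this is the strongest absorption theorem so far, and the other identities of path abstraction have not been classified.

Related reductions are state elimination for DTMCs [2] and MDPs [3], and specification-guided shortcutting [10]. Summarising a region of an MDP by its local strategies is the idea behind macro-actions [7] and shortcut MDPs [13]. Our operator on MDPs follows that idea.

*Our contributions.* We strengthen (1) in three directions, comparing models on their reachable parts.

1. **From one law to all laws.** A law equates two abstraction sequences under a Boolean hypothesis on the sets. A law with $m$ steps holds for all finite MRMs exactly when it holds for deterministic acyclic chains with at most $2^m$ states (Thm. 4.2). The bound is optimal up to a constant factor in the exponent, and validity is PSPACE-complete (Thm. 4.3).
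2. **From expectations to distributions and decisions.** Every valid law, including (1), holds for countable MDPs with rewards in an arbitrary monoid. Here abstraction retains all achievable joint distributions of reward and exit state (Thm. 4.2).
3. **From inclusion to an exact condition.** We give a graph condition under which a sequence has the effect of a single set on a given model. On finite graphs it can be checked in polynomial time. It is necessary for finite MRMs with positive rewards, and for finite MRMs whose states are all transient or absorbing (Thm. 4.4).

We build on the free monoid view of [4], where (1) is derived from an identity between maps on words. Passing from path languages to numerical interpretations is classical [12]. The name "zero-one principle" is borrowed from sorting networks [8].

*Outline.* Sec. 2 introduces the models, and Sec. 3 describes a whole abstraction sequence by one language. Sec. 4 states the main results, and Sec. 5 proves them.

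## 2 Preliminaries

### 2.1 Words and Cut Languages

If a word $x$ ends with the first letter of $y$, then $x\star y$ is their concatenation with that letter written once.

A *cut language* over an alphabet $\Sigma$ is a set $\Lambda$ of words of length at least two, none a proper prefix of another. We write $\Lambda(s,t)$ for its words that begin with $s$ and end with $t$. For cut languages $\Lambda,\Lambda'$, let
$$\Lambda;\Lambda'=\{x_1\star\dots\star x_n : t_0\dots t_n\in\Lambda',\ x_i\in\Lambda(t_{i-1},t_i)\}.$$
Reading from left to right determines the factors $x_i$ uniquely, and $\Lambda;\Lambda'$ is again a cut language. For $A\subseteq\Sigma$, we use the cut language
$$\Lambda_A=AA^*(\Sigma-A)\ \cup\ (\Sigma-A)\Sigma .$$

### 2.2 Markov Chains and Reward Models

A *DTMC* $(S,s_0,\mathbf P)$ has a finite state set, an initial state and a substochastic transition matrix. Missing probability means termination. An *MRM* also has rewards $R\colon S\times S\to\mathbb R$, which vanish where $\mathbf P$ does. A *transition* is a pair with $\mathbf P(s,t)>0$. For a word $x$, let $\mathbf P(x)$ be the product of the probabilities and $R(x)$ the sum of the rewards along $x$.

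For a cut language $\Lambda$ over $S$, the model $M[\Lambda]$ has probabilities $\mathbf P'$ and rewards $R'$ given by
$$\mathbf P'(s,t)=\sum_{x\in\Lambda(s,t)}\mathbf P(x),\qquad \mathbf P'(s,t)R'(s,t)=\sum_{x\in\Lambda(s,t)}\mathbf P(x)R(x),\tag{2}$$
provided that the last sum converges absolutely. It does so for $\Lambda_A$, because
$$\sum_{x\in\Lambda_A(s,t)}|x|\,\mathbf P(x)<\infty.\tag{3}$$
Indeed, for $s\in A$, a contributing word stays until its last letter among those states of $A$ that can reach $S-A$. The restriction of $\mathbf P$ to these states has spectral radius less than one.

### 2.3 Markov Decision Processes

Fix a monoid $\Gamma$ of rewards, such as $(\mathbb R^d,+)$. A *subdistribution* is a non-negative function with countable support and total mass at most one.

**Definition 2.1.** An *MDP* $(S,s_0,K)$ has a countable state set and an initial state. Each $K(s)$ is a non-empty set of subdistributions on $\Gamma\times S$, closed under countable convex combinations. A pair $(s,t)$ is a *transition* if some member of $K(s)$ gives positive mass to $\Gamma\times\{t\}$.

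For an MDP presented by actions, $K(s)$ consists of the mixtures of the actions at $s$. Singleton sets $K(s)$ give countable Markov chains with random rewards.

A *history* is a sequence $h=t_0\gamma_1t_1\dots\gamma_nt_n$ of states and rewards. Its *value* is $\mathrm{val}(h)=(\gamma_1\cdots\gamma_n,t_n)$. It is a *$\Lambda$-history* if $t_0\dots t_n\in\Lambda$. A *strategy* $\pi$ chooses $\pi(h)\in K(t_n)$ for every history. It determines probabilities by
$$\Pr\nolimits^\pi(t_0)=1,\qquad \Pr\nolimits^\pi(h\gamma t)=\Pr\nolimits^\pi(h)\cdot\pi(h)(\gamma,t).$$
Only countably many histories have positive probability.

Let $\mathrm{out}(\pi,s,\Lambda)$ be the subdistribution that assigns to $(\gamma,t)$ the total probability of the $\Lambda$-histories from $s$ with this value. We define $M[\Lambda]$ by
$$K[\Lambda](s)=\{\mathrm{out}(\pi,s,\Lambda):\pi\text{ a strategy}\}.$$

### 2.4 Path Abstraction

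A *model* is a DTMC, an MRM or an MDP. A *path* is a non-empty word that follows transitions, and it is *initial* if it starts in $s_0$. States and transitions on initial paths are *reachable*. A pair $(s,t)$ lies *inside* $A$ if $s,t\in A$. We write $M\simeq M'$ if the two models have the same reachable states, with the same outgoing data ($\mathbf P$ and $R$, or $K$) at each of them.

**Definition 2.2.** The *path abstraction* of $M$ over $A$ is $\mathrm{abs}(A,M)=M[\Lambda_A]$. For a sequence $u=A_1\dots A_k$ of sets, $\mathrm{abs}(u,M)$ results from abstracting over $A_1$ first and $A_k$ last.

*Remark 2.3.* The operator $\mathrm{abstr}$ of [4,5,6] additionally erases the transitions leaving those states of $A-\{s_0\}$ that have no incoming transition from $S-A$. These states have no incoming transition in $\mathrm{abs}(A,M)$. Moreover, the reachable part of $\mathrm{abs}(A,M)$ depends only on that of $M$. The two operators therefore give $\simeq$-equivalent results along every sequence.

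## 3 A Free Monoid View on Abstraction Sequences

To *apply* a set $A$ to a word, simultaneously delete every position that carries a letter of $A$ and has a left neighbour carrying a letter of $A$. This is the map $\mathrm{red}(A)$ of [5,6], except that we keep track of positions.

**Definition 3.1.** A sequence $u$ acts on a word by applying its sets in turn to the remaining positions. The positions left at the end are the *$u$-survivors*. Two sequences *agree* on a word if they have the same survivors in it. The language $\Lambda_u$ consists of the words of length at least two whose $u$-survivors are exactly the first and the last position.

For a single set this is the language $\Lambda_A$ above, and for the empty sequence it is $\Sigma^2$.

**Lemma 3.2.** Let $u,v$ be sequences and $x$ a word.

1. Whether a position survives depends only on the prefix that ends there.
2. If position $p$ survives, then the later survivors are the same in $x$ as in the suffix that starts at $p$.
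3. $\Lambda_u$ is a cut language. For $|x|\ge2$, the last position survives $u$ exactly when $x=x_1\star\dots\star x_n$ with all $x_i\in\Lambda_u$. The survivors are then the endpoints of these factors.
4. $\Lambda_{uv}=\Lambda_u;\Lambda_v$.

*Proof.* Part 1 holds because a step consults only left neighbours. In part 2, position $p$ is present throughout in both words. By induction over the steps, each later position therefore has the same left neighbour and the same fate in both. Part 3 follows by applying parts 1 and 2 from one survivor to the next. Part 4 follows from part 3, since $v$ acts on the word formed by the $u$-survivors. ∎

The next theorem, proved in Sec. 5.1, reduces a sequence of abstractions to one cut.

**Theorem 3.3.** For every model $M$ and sequence $u$, $\mathrm{abs}(u,M)$ is a model of the same kind, and it equals $M[\Lambda_u]$.

**Corollary 3.4.**

1. The reachable states of $\mathrm{abs}(u,M)$ are those at $u$-survivors of initial paths of $M$. Its reachable transitions are the pairs of states at consecutive such survivors.
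2. If $u$ and $v$ agree on all initial paths of $M$, then $\mathrm{abs}(u,M)\simeq\mathrm{abs}(v,M)$.

*Proof.* A pair $(s,t)$ is a transition of $M[\Lambda]$ exactly when $\Lambda(s,t)$ contains a path of $M$. For MDPs this holds because every path has positive probability under some strategy. Part 1 now follows from Lemma 3.2(3).

In part 2, the reachable states coincide by part 1. Let $s$ be one of them, and choose an initial path $y$ to $s$ whose last position survives. For each path $x$ from $s$, the sequences agree on $y\star x$, and hence on $x$ by Lemma 3.2(2). Thus $\Lambda_u$ and $\Lambda_v$ contain the same paths from $s$, and the outgoing data at $s$ coincide. ∎

## 4 Path Abstraction and Its Laws

### 4.1 Motivating Example

Suppose that $C\subseteq A\cap B$ and $D\subseteq A\cup B$. Then every model satisfies
$$\mathrm{abs}(ABDC,M)\simeq\mathrm{abs}(ABD,M).\tag{4}$$
To see this, take a position other than the first that carries a letter of $C$ and survives $AB$. After step $A$, its left neighbour lies outside $A$. That neighbour also lies outside $B$, since the position survives step $B$. Neither $B$ nor $D$ deletes the neighbour, so step $C$ deletes nothing, and Cor. 3.4 applies.

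Identity (4) cannot be obtained by absorption, even if we allow it in both orders. Consider the rule that replaces two adjacent comparable sets by the larger one. It terminates. It is also confluent: in an overlap $XYZ$, either $Y$ is contained in both neighbours and both reductions give $XZ$, or one of the three sets contains the others and both reductions lead to it. For
$$A=\{1,2,3\},\quad B=\{1,2,4\},\quad C=\{1,2\},\quad D=\{1,3\},$$
the two sequences in (4) are distinct normal forms.

### 4.2 Characterising All Laws

**Definition 4.1.** A *law* $\varphi\Rightarrow u=v$ consists of two sequences $u,v$ over a finite set $V$ of variables and a propositional formula $\varphi$ over $V$. It has $m=|u|+|v|$ *steps*. A *type* is a satisfying assignment of $\varphi$.

The law *holds* in $M$ if $\mathrm{abs}(u,M)\simeq\mathrm{abs}(v,M)$ for every labelling of the states by types. Here each variable denotes the set of states whose type makes it true.

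Monotonic absorption is the law $(A\to B)\Rightarrow AB=B$. Unions, intersections and complements can be named by further variables. A variable also denotes a set of types, so $u$ and $v$ act on words of types.

A *line* is a DTMC with states $1,\dots,n$, initial state $1$, and only the transitions $i\to i+1$, each of probability one.

**Theorem 4.2 (Zero-one principle).** For a law with $m$ steps and any monoid $\Gamma$, the following are equivalent.

- (a) It holds in all countable MDPs with rewards in $\Gamma$.
- (b) It holds in all finite MRMs.
- (c) It holds in all finite DTMCs.
- (d) It holds in all lines with at most $2^m$ states.
- (e) Its two sequences agree on all words of types.

We call such a law *valid*.

**Theorem 4.3.** Validity of laws is PSPACE-complete, even for laws of the form $\varphi\Rightarrow uC=u$ with $C$ a single variable. For every $n\ge1$, some invalid law with $24n+41$ steps holds in all models with fewer than $2^n$ states.

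### 4.3 Exact Absorption

When the model is given and one side is a single set, the answer is much simpler.

**Theorem 4.4 (Exact absorption).** Let $M$ be a model, let $A_1,\dots,A_k,B\subseteq S$, and put $M_i=\mathrm{abs}(A_1\dots A_i,M)$. Consider the following conditions.

- (C1) For each $i$, every reachable transition of $M_{i-1}$ inside $A_i$ lies inside $B$.
- (C2) No reachable transition of $M_k$ lies inside $B$.

Together they imply $M_k\simeq\mathrm{abs}(B,M)$. They are also necessary if $M$ is a finite MRM in which all transitions have positive reward, or a finite DTMC or MRM in which every state is transient or absorbing. They depend only on the sets, $s_0$ and the transition graph, and for a finite graph they can be checked in polynomial time.

For the sequence $AB$, condition (C2) and the second instance of (C1) are automatic.

**Corollary 4.5.** If every reachable transition inside $A$ lies inside $B$, then $\mathrm{abs}(AB,M)\simeq\mathrm{abs}(B,M)$. Under either necessity hypothesis of Thm. 4.4, the converse holds too.

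*Remark 4.6.* We also recover (1) as a literal equality. Let $A\subseteq B$. In any word, step $A$ deletes only non-first positions of maximal factors over $B$, and step $B$ deletes the rest of them. Hence $\Lambda_{AB}=\Lambda_B$, and $\mathrm{abs}(AB,M)=\mathrm{abs}(B,M)$ for all our models.

For the operator of Remark 2.3, step $A$ leaves the rows outside $B$ untouched, so step $B$ erases the same rows on both sides. The rows erased by step $A$ are among these. They influence no other row, since their states have no incoming transitions after that step.

*Example 4.7.* Small sets can replace a large one. For disjoint $X,Y,Z$, the sequence
$$(X\cup Y)(X\cup Z)(Y\cup Z)(X\cup Y)$$
has the effect of $B=X\cup Y\cup Z$. On matrices this is block Gauss–Jordan elimination, and Thm. 4.4 gives it for MDPs and reward distributions.

Condition (C1) is clear. After two steps, transitions inside $B$ lead only from $X$ to $Y$ or between $Y$ and $Z$. After three, they lead only from $X$ to $Y$. After four there are none.

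Appendix A shows that necessity in Thm. 4.4 needs a hypothesis, and that no graph condition characterises equality of two arbitrary sequences on a given model.

### 4.4 Consequences for PMC

**Corollary 4.8.** Let $M$ be an MDP, let $G\subseteq S-\{s_0\}$, and let $u$ be a sequence of subsets of $S-G$. The strategies of $M$ and of $\mathrm{abs}(u,M)$ achieve the same joint subdistributions of the first state visited in $G$ and the reward accumulated until then.

*Proof.* In either model, these subdistributions form the set $K(s_0)$ after a further abstraction over $B=S-G$. The sequence $uB$ satisfies (C1) and (C2). ∎

In particular, optimal reward-bounded reachability probabilities are preserved. Counting steps in one reward component covers step-bounded reachability, which [6] names as future work. The abstract distributions may have infinite support, and we make no claim about representing them finitely.

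## 5 Proofs of the Main Results

### 5.1 Composing Abstractions

*Proof of Thm. 3.3.* We use induction on $u$, for all models at once. The base case is $M[S^2]=M$. For MDPs, the step from $u$ to $uA$ follows from Lemma 3.2(4) and Lemma 5.1 below.

For an MRM, let $M'=\mathrm{abs}(u,M)=M[\Lambda_u]$ have probabilities $\mathbf P'$ and rewards $R'$. For $y=t_0\dots t_n$, let $X_y$ consist of the words $x_1\star\dots\star x_n$ with $x_i\in\Lambda_u(t_{i-1},t_i)$. Probabilities multiply and rewards add under $\star$. Expanding finite products of the absolutely convergent sums (2) therefore gives
$$\sum_{x\in X_y}\mathbf P(x)=\mathbf P'(y),\qquad \sum_{x\in X_y}\mathbf P(x)R(x)=\mathbf P'(y)R'(y).\tag{5}$$
The same calculation for the transition rewards $|R(s,t)|$ gives
$$\sum_{x\in X_y}\mathbf P(x)\,|R(x)|\le c\,|y|\,\mathbf P'(y),$$
where $c$ is the largest abstract transition reward of that MRM.

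The sets $X_y$ with $y\in\Lambda_A$ partition $\Lambda_{uA}$. By (3) for $M'$, the sums over $\Lambda_{uA}$ converge absolutely. Summing (5) yields $M[\Lambda_{uA}]=M'[\Lambda_A]$. DTMCs are the case $R=0$. ∎

For MDPs, the difficulty is that an abstract strategy cannot see what happened within earlier abstract steps. Convexity lets it average over that information.

**Lemma 5.1.** For an MDP $M$ and cut languages $\Lambda,\Lambda'$, the model $M[\Lambda]$ is an MDP, and $M[\Lambda][\Lambda']=M[\Lambda;\Lambda']$.

*Proof.* We obtain convexity by the usual conversion of mixed into behavioural strategies [9]. Given countably many strategies $\pi_i$ and convex weights $\lambda_i$, put
$$\pi(h)=\frac{\sum_i\lambda_i\Pr^{\pi_i}(h)\,\pi_i(h)}{\sum_i\lambda_i\Pr^{\pi_i}(h)},$$
choosing arbitrarily when the denominator vanishes. By induction on histories, $\Pr^\pi=\sum_i\lambda_i\Pr^{\pi_i}$. Hence $K[\Lambda](s)$ is closed under countable convex combinations.

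Call a history *complete* if it is $h_1\star\dots\star h_n$ with $n\ge0$ and each $h_i$ a $\Lambda$-history. Let $\alpha(h)$ be the history that consists of the first state of $h$ followed by $\mathrm{val}(h_1),\dots,\mathrm{val}(h_n)$. By associativity, $\alpha$ preserves values. Moreover, $h$ is a $(\Lambda;\Lambda')$-history exactly when it is complete and $\alpha(h)$ is a $\Lambda'$-history.

It thus suffices to match strategies $\pi$ of $M$ with strategies $\rho$ of $M[\Lambda]$, in both directions, so that
$$\Pr\nolimits^\rho(g)=w_\pi(g):=\sum_{\alpha(h)=g}\Pr\nolimits^\pi(h)\qquad\text{for all histories }g.\tag{6}$$
Write $\pi_h(r)=\pi(h\star r)$. If $g$ ends in $t$, then
$$w_\pi(g\gamma t')=\sum_{\alpha(h)=g}\Pr\nolimits^\pi(h)\cdot\mathrm{out}(\pi_h,t,\Lambda)(\gamma,t').\tag{7}$$
In particular, $w_\pi\le1$ by induction.

Given $\pi$, put
$$\rho(g)=\frac1{w_\pi(g)}\sum_{\alpha(h)=g}\Pr\nolimits^\pi(h)\cdot\mathrm{out}(\pi_h,t,\Lambda),$$
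choosing arbitrarily when $w_\pi(g)=0$. This lies in $K[\Lambda](t)$ by convexity, and (6) follows from (7) by induction.

Given $\rho$, choose for each $g$, ending in $t$, a strategy $\pi^g$ with $\mathrm{out}(\pi^g,t,\Lambda)=\rho(g)$. Write each history as $h\star r$, where $h$ is its longest complete prefix, and put $\pi(h\star r)=\pi^{\alpha(h)}(r)$. For complete $h$ ending in $t$, the strategies $\pi_h$ and $\pi^{\alpha(h)}$ coincide on all proper prefixes of $\Lambda$-histories from $t$. So $\mathrm{out}(\pi_h,t,\Lambda)=\rho(\alpha(h))$, and (7) again gives (6). ∎

### 5.2 Proving the Zero-One Principle

*Proof of Thm. 4.2.* Deletions along a path depend only on the types of its states. Hence (e) implies (a) and (b) by Cor. 3.4. Clearly (b) implies (c), and (c) implies (d).

A line is also an MDP without choices and with neutral rewards. In either reading, the reachable part of its abstraction is the line on the surviving positions. Thus (a) implies (d).

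Finally, suppose that (e) fails. By Lemma 5.2 below, the sequences disagree on a word of at most $2^m$ types. The line labelled by this word has different reachable states after the two sequences, so (d) fails. ∎

**Lemma 5.2.** For $u=A_1\dots A_k$, a deterministic automaton whose states are the subsets of $\{1,\dots,k\}$ decides, on reading each letter, whether that letter survives. If $u$ and $v$ disagree on some word, they disagree on one of length at most $2^{|u|+|v|}$.

*Proof.* For a letter $a$, let $I_a=\{j:a\in A_j\}$. For a non-empty word $x$, let $\sigma(x)$ be the set of all $j$ such that the last survivor of $A_1\dots A_{j-1}$ in $x$ carries a letter of $A_j$. For the empty word, let $\sigma$ be empty.

Append $a$ to $x$. If $a$ is still present before step $j$, its left neighbour is that last survivor. So step $j$ deletes $a$ exactly when $j\in\sigma(x)\cap I_a$.

If the intersection is empty, then $a$ survives and $\sigma(xa)=I_a$. Otherwise, $a$ is deleted at step $j=\min(\sigma(x)\cap I_a)$, and
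$$\sigma(xa)=\{i\in I_a:i\le j\}\cup\{i\in\sigma(x):i>j\}.$$
This defines the automaton.

Let $xa$ be a shortest word on which $u$ and $v$ disagree. By Lemma 3.2(1), they disagree at its last position. The $|x|+1$ prefixes of $x$ lead to distinct states of the product of the two automata, since otherwise we could cut out a factor. Hence $|xa|\le2^{|u|+|v|}$. ∎

### 5.3 Proving the Complexity Bounds

*Proof of Thm. 4.3.* To refute a law, guess types one at a time and run the two automata of Lemma 5.2 until their verdicts differ. This needs polynomial space. Since nondeterministic and deterministic polynomial space coincide [11], validity is in PSPACE.

For hardness we reduce from the following problem: given a circuit for $f\colon\{0,1\}^n\to\{0,1\}^n$ with $n\ge1$, does iterating $f$ from $0^n$ reach $1^n$? It is PSPACE-hard, because $f$ can be the step function of a polynomial-space machine.

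A law cannot restrict the transitions of a model. We therefore use abstractions themselves to turn a complete graph into the graph of $f$.

For a sequence $u$ of subsets of an alphabet $\Sigma$, let $G_u$ have an edge $s\to t$ if $\Lambda_u(s,t)\ne\varnothing$. The empty sequence gives the complete graph with loops. By Lemma 3.2(4), a further step $A$ acts as follows.

- Vertices outside $A$ keep their successors.
- The new successors of $s\in A$ are the vertices $t\notin A$ that $s$ reaches by a path whose other vertices all lie in $A$.

By Lemma 3.2(3), the sequences $uC$ and $u$ agree on all words exactly when $G_u$ has no edge inside $C$.

Take six layers $W_i=\{i\}\times\{0,1\}^n$, indexed modulo 6, with union $W$. Let $\Sigma=W\cup\{h_0,\dots,h_5,o\}$. We build $u$ in four phases.

**Phase 1: ordering the layers.** Apply $\{h_i\}\cup(W-W_{i+1})$ for $i=0,\dots,5$. Afterwards, the successors of $h_i$ in $W$ are exactly $W_{i+1}$. Every vertex of $W$ still has an edge to $o$, and $o$ still has an edge to every vertex.

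Next apply $W\cup\{o\}$. Now there is no edge inside $W$, and each vertex of $W$ has an edge to each $h_i$.

Finally apply $W_i\cup\{h_i\}$ for $i=0,\dots,5$. The successors in $W$ of each vertex of $W_i$ are then exactly $W_{i+1}$. All later sets are subsets of $W$, so from now on we track only the edges inside $W$.

**Phase 2: comparing data.** Let $f_0=f$, and let $f_1,\dots,f_5$ be the identity. For $i=0,\dots,5$ in this order, apply the $2n$ sets
$$\{(i,c):f_i(c)_j=b\}\ \cup\ \{(i+1,d):d_j\ne b\}\qquad(1\le j\le n,\ b\in\{0,1\}).$$
During round $i\le4$, the successors of $W_{i+1}$ lie in $W_{i+2}$. During round 5, those of $W_0$ lie in $W_1\cup W_2$. Hence all edges inside such a set lead from $W_i$ to $W_{i+1}$. The step replaces each of them by edges to the successors of its target.

An edge $(i,c)\to(i+1,d)$ is thus removed exactly when $d\ne f_i(c)$, and no new edge from $W_i$ to $W_{i+1}$ appears. After this phase, $(i,c)$ has exactly one successor in $W_{i+1}$, its *main successor* $(i+1,f_i(c))$. Its other successors lie in $W_{i+2}$ if $i\le4$, and in $W_1\cup W_2$ if $i=5$.

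**Phase 3: diverting the other successors.** Apply the six sets in the table from top to bottom. In each step $W_i\cup W_j$, all edges inside the set lead from $W_i$ to $W_j$. So only $W_i$ changes, and each of its successors in $W_j$ is replaced by that vertex's own successors.

| Step | Vertex | Main successor afterwards | Other successors lie in |
|---|---|---|---|
| $W_1\cup W_3$ | $(1,c)$ | $(2,c)$ | $W_4\cup W_5$ |
| $W_4\cup W_0$ | $(4,c)$ | $(5,c)$ | $W_1\cup W_2$ |
| $W_1\cup W_2$ | $(1,c)$ | $(3,c)$ | $W_4\cup W_5$ |
| $W_4\cup W_5$ | $(4,c)$ | $(0,c)$ | $W_1\cup W_2$ |
| $W_0\cup W_1$ | $(0,c)$ | $(3,f(c))$ | $W_2\cup W_4\cup W_5$ |
| $W_3\cup W_4$ | $(3,c)$ | $(0,c)$ | $W_1\cup W_2\cup W_5$ |

Inside $L=W_0\cup W_3$, the edges are now exactly
$$(0,c)\to(3,f(c))\quad\text{and}\quad(3,c)\to(0,c).\tag{8}$$

**Phase 4: running the computation.** Let $a=(0,0^n)$ and $z=(3,1^n)$. Apply $L-\{z\}$, and put $C=\{a,z\}$. There is no loop at $a$, and the only successor of $z$ in $L$ is $(0,1^n)\notin C$. The only possible edge inside $C$ is therefore $a\to z$. By (8), it exists exactly when the orbit of $0^n$ reaches $1^n$.

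To obtain a law, introduce variables for the bits of a binary code of a letter, for the gates of $f$, and for the sets in $uC$. Let $\varphi$ state that the bits encode a letter and that all other variables have the values determined by it. This formula is computable in polynomial time, and its types correspond bijectively to $\Sigma$. By Thm. 4.2, the law $\varphi\Rightarrow uC=u$ is invalid exactly when the orbit reaches $1^n$. Since PSPACE is closed under complement, validity is PSPACE-hard.

The sequence $u$ has $13+12n+6+1$ sets, so the law has $24n+41$ steps. Let $f$ be incrementation modulo $2^n$, which makes the law invalid. If it fails in a model, then by Cor. 3.4 some path has consecutive $u$-survivors of types $a$ and $z$. Before Phase 4, the positions remaining from the one to the other follow (8). They carry all types $(0,c)$ with $c\ne1^n$, as well as $z$. The model therefore has at least $2^n$ states. ∎

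### 5.4 Proving Exact Absorption

*Proof of Thm. 4.4.* Let $u=A_1\dots A_k$. We first show that (C1) and (C2) together hold exactly when $u$ and $B$ agree on all initial paths.

Call a position of a path *inner* if it and its original left neighbour both carry states of $B$. The set $B$ deletes exactly the inner positions. Suppose that only inner positions have been deleted so far, and let $q<p$ be consecutive remaining positions. Then $p$ is inner exactly when the states at $q$ and $p$ both lie in $B$. For $q=p-1$ this is the definition. Otherwise $q+1,\dots,p-1$ are inner, so the states at $q$ and $p-1$ both lie in $B$.

By Cor. 3.4(1) and induction over the steps, (C1) therefore says that $u$ deletes only inner positions of initial paths. Given that, (C2) says that it deletes all of them. This proves the equivalence, and sufficiency follows from Cor. 3.4(2). The graph of $M_i$ is obtained from that of $M_{i-1}$ by reachability within $A_i$, which gives the polynomial-time test.

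For necessity, let $M$ be a finite DTMC or MRM with $M_k\simeq\mathrm{abs}(B,M)$. Then (C2) holds. Fix a state $s$ reachable in these two models, and let $X_0=s,X_1,\dots$ be a random run of $M$. Let $\tau$ be the index $n$ with $X_0\dots X_n\in\Lambda_B$, or $\infty$ if there is none. Define $\tau'$ likewise from $\Lambda_u$. Both are stopping times.

Almost surely $\tau\le\tau'$. Indeed, suppose that $\tau'<\infty$. If $s\notin B$, then $\tau=1$. If $s\in B$, then $X_{\tau'}\notin B$ by (C2).

Equality of the abstract probabilities gives
$$\Pr(\tau<\infty,X_\tau=t)=\Pr(\tau'<\infty,X_{\tau'}=t)\qquad(t\in S).\tag{9}$$
Summing over $t$ shows that, almost surely, the two times are both finite or both infinite. We claim that they are almost surely equal.

*Positive rewards.* Equality of the abstract rewards gives
$$\mathbb E[R(X_0\dots X_\tau);\tau<\infty]=\mathbb E[R(X_0\dots X_{\tau'});\tau'<\infty]<\infty.$$
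The reward collected between $\tau$ and $\tau'$ is positive whenever $\tau<\tau'<\infty$. This event must therefore have probability zero.

*Transient or absorbing states.* Let $e(t)<\infty$ be the expected number of visits to transient states when starting in $t$, including time zero. By (9),
$$\mathbb E[e(X_\tau);\tau<\infty]=\mathbb E[e(X_{\tau'});\tau'<\infty].$$
By the strong Markov property, almost surely no transient state is visited at a time in $[\tau,\tau')$. So on $\tau<\tau'<\infty$, the state $g=X_\tau$ is almost surely absorbing.

The word $X_0\dots X_{\tau'}\in\Lambda_u$ then has length at least three and ends in $gg$. Its penultimate position is deleted, while its last position survives. This is impossible: the first set of $u$ containing $g$ deletes the last position, and without such a set neither position is deleted.

This proves the claim in both cases. Every path has positive probability, so $\Lambda_u$ and $\Lambda_B$ contain the same paths from $s$.

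Now follow any initial path. A position that survives both $u$ and $B$ carries a state reachable in both abstractions. By Lemma 3.2 and the claim, the next survivor is the same for both, or exists for neither. Thus $u$ and $B$ agree on all initial paths, and (C1) and (C2) follow. ∎

## 6 Conclusion

The laws of path abstraction are exactly the identities of a deletion process on words. They are the same for deterministic lines, finite MRMs and countable MDPs with reward distributions, and deciding them is PSPACE-complete. On finite MRMs with positive rewards, or with only transient and absorbing states, the transition graph determines exactly when a sequence acts as a single set.

Our proofs have not been mechanised. The automaton of Lemma 5.2 could serve as a decision procedure for laws in the Isabelle development of [6]. We leave open whether the valid laws have a finite axiomatisation, and how hard validity is when the hypothesis consists only of inclusions between variables.

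## References

1. Ábrahám, E., Jansen, N., Wimmer, R., Katoen, J.-P., Becker, B.: DTMC model checking by SCC reduction. In: QEST (2010)
2. Daws, C.: Symbolic and parametric model checking of discrete-time Markov chains. In: ICTAC (2004)
3. Hahn, E.M., Hartmanns, A.: Efficient algorithms for time- and cost-bounded probabilistic model checking. arXiv:1605.05551 (2016)
4. Hartmanns, A., Modderman, R.: DTMC model checking by path abstraction revisited (extended version). arXiv:2509.02393 (2025)
5. Hartmanns, A., Modderman, R.: Path abstraction for Markov reward models. arXiv:2608.25139 (2026)
6. Hartmanns, A., Modderman, R.: Path abstraction for Markov reward models: An Isabelle formalisation in a free monoid view. arXiv:2611.22523 (2026)
7. Hauskrecht, M., Meuleau, N., Kaelbling, L.P., Dean, T., Boutilier, C.: Hierarchical solution of Markov decision processes using macro-actions. In: UAI, pp. 220–229 (1998)
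8. Knuth, D.E.: The Art of Computer Programming, vol. 3, Sec. 5.3.4. Addison-Wesley (1973)
9. Kuhn, H.W.: Extensive games and the problem of information. In: Contributions to the Theory of Games II. Princeton University Press (1953)
10. Matsumoto, T., Watanabe, K., Waga, M.: Specification-guided path shortcutting for efficient probabilistic model checking. arXiv:2609.02457 (2026)
11. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. 4(2), 177–192 (1970)
12. Tarjan, R.E.: A unified approach to path problems. J. ACM 28(3), 577–593 (1981)
13. Watanabe, K., van der Vegt, M., Hasuo, I., Rot, J., Junges, S.: Pareto curves for compositionally model checking string diagrams of MDPs. arXiv:2401.08377 (2024)

## A Calculations for Two Boundary Examples

*Necessity needs a hypothesis.* Take states $t=s_0$, $b$ and $s$, with
$$\mathbf P(t,b)=\mathbf P(s,t)=1,\qquad \mathbf P(b,s)=\mathbf P(b,t)=\tfrac12.$$
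Let $A=\{s,t\}$ and $B=\{b,s\}$. The transition $(s,t)$ lies inside $A$ but not inside $B$. Nevertheless, after either $AB$ or $B$, the reachable DTMC is the deterministic cycle $t\to b\to t$.

Unit rewards reveal the difference. After $B$, the transition $b\to t$ has reward $\frac12\cdot1+\frac12\cdot2=\frac32$. After $A$, the cycle $b\to s\to b$ has reward 3 and is taken once on average before moving to $t$. So after $AB$, the transition $b\to t$ has reward 4.

*Two sequences admit no graph criterion.* Let $s_0$ move to $a$ with probability $p\in(0,1)$ and to $b$ otherwise. Add the transitions $a\to c$, $b\to c$ and $c\to d$ with probability one, and give every transition reward 1.

After $\{a,c\}\{s_0,a,b\}$, the initial state moves to $d$ with probability $p$ and reward 3, and to $c$ with probability $1-p$ and reward 2. After $\{b,c\}\{s_0,a,b\}$, the two probabilities are exchanged. The results are equivalent exactly when $p=\frac12$, although the graph does not depend on $p$.
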